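\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem*{dfnbis}{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\scF}{\mathrm{F}}
\newcommand{\CmD}{\textnormal{\textsc{CmD}}}
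\newcommand{\Doss}{\textnormal{\textsc{Doss}}}
\newcommand{\QrWm}{\textnormal{\textsc{QrWm}}}
\newcommand{\QrLWm}{\textnormal{\textsc{QrLWm}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Price of Resilience for Medians in Metric and \\ Wasserstein Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we study how well a resilient aggregator can approximate Wasserstein medians. Bonnet-Weill, Tacchi-B\'enard and Zaupa proved that a quadratic regularization around a suitable anchor makes $W_1$-medians and linearized $W_2$-medians resilient. We show that this fails for genuine $W_p$-medians over $\R^d$ whenever $1<p<+\infty$ and $d \geq 2$: for every anchor, one out of $n$ equally weighted inputs can move the regularized median by an amount independent of $n$. The obstruction is topological. It affects every deterministic aggregator that approximates the optimal cost with a ratio below $(3/2)^{1-1/p}$ and a small enough additive error. For inputs supported in a convex body, we then identify the exact threshold with a geometric constant attached to Doss expectations, and achieve Lipschitz resilience at this ratio with any positive additive error. When $p=2$ and $d \geq 2$, the threshold lies in $[\sqrt{3/2},\sqrt{2})$. It rises to exactly $\sqrt{2}$ if one asks for accuracy on Wasserstein balls with H\"older constants independent of the dimension and anchor. We finally show that, for $d \geq 2$, no fixed initialization brings the Majorization-Minimization scheme for $W_2$-medians to the optimal cost for all weights.
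\end{abstract}

\tableofcontents

\section{Introduction}

When the data to be summarized are probability measures and some of them may be corrupted, the Wasserstein barycenter of \cite{AC11} is often replaced by a median, that is, by a minimizer of the weighted sum of the distances to the inputs. This was done in \cite{CCE24} for the $W_1$-metric and in \cite{YSG25} for the $W_2$-metric, see also \cite{CG26} for an interpolation between $W_1$-medians and barycenters. A minority of inputs cannot send a median to infinity. However, a single input can still make it jump, as happens on the real line when two groups have nearly the same size.

The notion of \emph{resilience}, introduced in \cite{AGHV24} and extended to metric spaces by Bonnet-Weill, Tacchi-B\'enard and Zaupa \cite{BTZ26}, excludes such jumps. It asks that a group of inputs with total weight $\eps$ move the aggregate by at most $C\eps^{\alpha}$. In a Hilbert space, this is obtained with $\alpha = 1$ by adding a small quadratic term to the median cost \cite[Theorem 3.17]{BTZ26}. On bounded sets of inputs, resilience thus costs only an arbitrarily small additive error. The direct Wasserstein counterpart of this construction is the following.

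\begin{dfnbis}[Quadratically regularized $W_p$-median]
Let $p \in [1,+\infty)$, $q := \max\{p,2\}$ and $L>0$. The \emph{quadratically regularized $W_p$-medians} of $\bnu \in \cP_q(\R^d)^n$, with weights $\blambda$ and anchor $\nu_0 \in \cP_q(\R^d)$, are the elements of
\begin{equation}
\label{eq:QrWm}
\QrWm_{p,L}^{\blambda}(\bnu \,|\, \nu_0) := \argmin_{\mu \in \cP_q(\R^d)} \frac{1}{L} \cdot W_2^2(\nu_0,\mu) + \sum_{i=1}^n \lambda_i \cdot W_p(\nu_i,\mu).
\end{equation}
\end{dfnbis}

For $p=1$, this aggregator is H\"older resilient when the anchor has a density bounded above and below on a convex body \cite[Theorem 4.8]{BTZ26}. For $p=2$, the authors of \cite{BTZ26} replace the distances in the sum by their linearizations around an absolutely continuous anchor. The resulting aggregator $\QrLWm$ is Lipschitz resilient with constant $L$, whatever the dimension and the anchor \cite[Corollary 4.14]{BTZ26}. Both choices are made because their proofs need convexity, which $W_p(\nu_i,\cdot)$ lacks for $p>1$ \cite[Remark 4.2]{BTZ26}. Genuine $W_2$-medians are then approached by iterating $\QrLWm$, with a guarantee of criticality for the cluster points which are not inputs \cite[Theorem 5.2]{BTZ26}. This leaves open whether a better proof, or a different aggregator, could give resilient approximations of $W_p$-medians for $p>1$. We show that when $d \geq 2$, this is possible only at the expense of a constant factor in the cost.

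Our arguments have several antecedents. Topological obstructions to continuous averaging go back to Eckmann \cite{Eck54}, and appear in social choice \cite{CH83} and directional statistics \cite{Ell91}. Those results rest on a lack of contractibility, whereas Wasserstein spaces are contractible. Here, the obstruction is the absence of expectations in the sense of Doss \cite{Dos49}, which do exist in normed spaces and under nonpositive curvature \cite{Stu03}. Rotating configurations of atoms are a known source of discontinuity for exact barycenters \cite[Figure 1]{CDM24}. That discontinuity disappears once an arbitrarily small error on the cost is allowed, because the barycenter cost is convex along mixtures, while ours persists. Lastly, lower bounds on the sensitivity of accurate estimators of a Gaussian mean were recently obtained in \cite{IKMS26}. We know of no earlier result showing that resilience forces a multiplicative loss for medians over a fixed Euclidean domain.

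\paragraph{Contribution.} All the aggregators below are deterministic, and the resilience constants are independent of the number of inputs and of their weights. The main results are as follows.
\begin{enumerate}
\item[$\diamond$] We attach a constant $\Doss(\cX) \in [1,2]$ to every metric space $\cX$, and show that no resilient aggregator approximates the median cost with a smaller ratio and a small enough additive error (Theorem \ref{thm:Lower}). In Wasserstein spaces over compact sets, this ratio is achieved with any positive additive error. The aggregator is Lipschitz resilient if the set is a convex subset of $\R^d$ (Theorem \ref{thm:Upper}).
\item[$\diamond$] We prove that the threshold $\kappa_{p,d}$ is the same for all convex bodies of $\R^d$, and equals $1$ if and only if $p=1$ or $d=1$. For $d \geq 2$, it is at least $(3/2)^{1-1/p}$, at most $2^{1-1/p}$ if $p \leq 2$, and tends to $2$ as $p \to +\infty$. Moreover $\sup_d \kappa_{2,d} < \sqrt{2}$ (Theorem \ref{thm:Bounds}). We do not determine the numerical value of $\kappa_{2,d}$.
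\item[$\diamond$] For $p>1$ and $d \geq 2$, we show that the obstruction occurs with three distinct inputs near any anchor. Consequently, one out of $n$ equally weighted inputs can move $\QrWm_{p,L}$ by $c_p L$, even in the $W_1$-metric (Section \ref{subsection:QrWm}).
\item[$\diamond$] We show that the threshold for $W_2$-medians on Wasserstein balls is exactly $\sqrt{2}$ when the H\"older constants must be independent of the dimension and anchor, as they are for $\QrLWm$ (Section \ref{subsection:Free}).
\item[$\diamond$] For $d \geq 2$ and $\kappa < \sqrt{3/2}$, we give three smooth inputs on which the majorization-minimization scheme of \cite{BTZ26}, from any fixed initialization, stays above $\kappa$ times the optimal cost for some choice of weights (Section \ref{section:MM}).
\end{enumerate}

\section{Preliminaries and elementary results}

In this section, we fix our notation and recall the facts about optimal transport and aggregators that are used later.

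\subsection{Optimal transport and mixtures}

Throughout, $p \in [1,+\infty)$, and $(\cP_p(K),W_p)$ is the $p$-Wasserstein space over a complete separable metric space $K$. We write $\cP_2^{\mathrm{ac}}(\R^d)$ for the absolutely continuous elements of $\cP_2(\R^d)$. A convex body is a compact convex subset of $\R^d$ with nonempty interior.

The following facts can be found in \cite{Vil09}. The space $\cP_p(K)$ is compact if $K$ is compact, and geodesic if $K$ is a closed convex subset of $\R^d$. The distance $W_p$ is nondecreasing in $p$, and is not increased by pushforwards through $1$-Lipschitz maps. Its $p$-th power is jointly convex along mixtures, namely
\begin{equation}
\label{eq:Mixture}
W_p^p \bigg( \int \mu_t \dd\zeta(t) , \int \nu_t \dd\zeta(t) \bigg) \leq \int W_p^p(\mu_t,\nu_t) \dd\zeta(t)
\end{equation}
for every probability measure $\zeta$ and all measurable families $(\mu_t),(\nu_t)$. In particular, Wasserstein balls are stable under mixtures. Finally, if $f \geq 0$ is $1$-Lipschitz and vanishes on $\supp(\nu)$, then integrating against an optimal plan gives
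\begin{equation}
\label{eq:Test}
\int f^p \dd\mu \leq W_p^p(\nu,\mu).
\end{equation}

\subsection{Resilient and accurate aggregators}

Let $(\cX,\dist)$ be a metric space. We denote by $\Delta^n$ the set of probability vectors of length $n$, and by $\bu_n$ the uniform one. An \emph{aggregator} $\scF$ is any family of maps $\scF^{\blambda} : \cX^n \to \cX$ indexed by $n \geq 1$ and $\blambda \in \Delta^n$. No symmetry or monotonicity is assumed. The elements of $\cX^n$ are called \emph{profiles}.

\begin{dfn}[Resilience and influence]
Let $\CmD_{\blambda}(\bx,\by)$ be the sum of the weights $\lambda_i$ for which $x_i \neq y_i$. An aggregator is \emph{H\"older resilient} with constant $C$ and exponent $\alpha \in (0,1]$ if
\begin{equation*}
\dist \big( \scF^{\blambda}(\bx) , \scF^{\blambda}(\by) \big) \leq C \cdot \CmD_{\blambda}(\bx,\by)^{\alpha}
\end{equation*}
for all $n$, $\blambda$, $\bx$ and $\by$, and \emph{Lipschitz resilient} if $\alpha=1$. Its \emph{influence} on a set $\cS \subset \cX$ is
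\begin{equation*}
s_n(\scF \,|\, \cS) := \sup \Big\{ \dist \big( \scF^{\bu_n}(\bx) , \scF^{\bu_n}(\by) \big) \;\Big|\; \bx,\by \in \cS^n \text{ differ in at most one entry} \Big\}.
\end{equation*}
\end{dfn}

\begin{rem}[On the uniformity of the constants]
This is \cite[Definition 3.9]{BTZ26}, with constants independent of $n$ and $\blambda$ as in all the resilience theorems of that paper. Some uniformity is needed, since for fixed positive weights, every map with bounded range satisfies the inequality for some $C$. H\"older resilience implies $s_n(\scF \,|\, \cS) \leq Cn^{-\alpha}$, so it is excluded by any positive lower bound on the influence that is independent of $n$.
\end{rem}

\begin{dfn}[Accurate aggregators]
Let $\cJ^{\blambda}(\bx,y) := \sum_{i=1}^n \lambda_i \, \dist(x_i,y)$ be the median cost. Given $\kappa \geq 1$ and $\delta \geq 0$, an aggregator is \emph{$(\kappa,\delta)$-accurate} on $\cS \subset \cX$ if
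\begin{equation*}
\cJ^{\blambda} \big( \bx , \scF^{\blambda}(\bx) \big) \leq \kappa \cdot \inf_{y \in \cX} \cJ^{\blambda}(\bx,y) + \delta
\end{equation*}
for all $n \geq 1$, $\blambda \in \Delta^n$ and $\bx \in \cS^n$.
\end{dfn}

\section{Doss expectations and resilient medians in metric spaces}

In this section, we first derive a lower bound on the ratio of resilient aggregators that holds in every metric space. We then show that it is attained in Wasserstein spaces over compact sets.

\subsection{A topological obstruction to resilience}

Given a finitely supported probability measure $Q$ on $\cX$, we set
\begin{equation*}
g_Q(x) := \int_{\cX} \dist(x,y) \dd Q(y).
\end{equation*}
Doss \cite{Dos49} calls $z$ an expectation of $Q$ if $\dist(x,z) \leq g_Q(x)$ for all $x \in \cX$. The next definition measures how far such points are from existing.

\begin{dfn}[Doss constant]
\label{dfn:Doss}
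The \emph{Doss constant} $\Doss(\cX)$ is the least $\kappa \geq 1$ with the following property. For every finitely supported probability measure $Q$ on $\cX$, every finite set $\cS \subset \cX$ and every $\eps>0$, there exists $z \in \cX$ such that
\begin{equation}
\label{eq:Doss}
\dist(x,z) \leq \kappa \cdot g_Q(x) + \eps \qquad \text{for all } x \in \cS.
\end{equation}
\end{dfn}

The admissible values of $\kappa$ form a closed set thanks to the slack $\eps$. This set contains $2$, because $\dist(x,z) \leq g_Q(x) + g_Q(z)$ and $z$ may be taken as an approximate minimizer of $g_Q$. Hence $\Doss(\cX) \in [1,2]$.

The link with resilience is given by the following proposition. An accurate aggregator satisfies an inequality like \eqref{eq:Doss} on average over its inputs. Sperner's lemma then yields nearly equal profiles whose aggregates, between them, satisfy it at every point of $\cS$.

\begin{prop}[Neighboring profiles serving all the inputs]
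\label{prop:Sperner}
Let $\cS = \{a_1,\ldots,a_N\} \subset \cX$ with $N \geq 2$, let $Q$ be a finitely supported probability measure on $\cX$, and let $\scF : \cS^n \to \cX$ satisfy
\begin{equation}
\label{eq:Competitors}
\cJ^{\bu_n}(\bx,\scF(\bx)) \leq \kappa \int_{\cX} \cJ^{\bu_n}(\bx,y) \dd Q(y) + \delta \qquad \text{for all } \bx \in \cS^n.
\end{equation}
Then there exist profiles $\bx^1,\ldots,\bx^N \in \cS^n$, any two of which differ in at most $N-1$ entries, such that
\begin{equation*}
\dist \big( a_j,\scF(\bx^j) \big) \leq \kappa \cdot g_Q(a_j) + \delta \qquad \text{for } j = 1,\ldots,N.
\end{equation*}
\end{prop}

\begin{proof}
Consider the simplex $\Sigma := \{ t \in \R^{N-1} \,|\, 0 \leq t_1 \leq \ldots \leq t_{N-1} \leq n \}$. With the conventions $t_0 := 0$ and $t_N := n$, its barycentric coordinates are $(t_j-t_{j-1})/n$. The hyperplanes $\{t_j = l\}$ and $\{t_j - t_k = l\}$, for $l \in \Z$, cut $\Sigma$ into its standard triangulation. The vertices of the latter are the integer points of $\Sigma$, and each of its cells lies in a unit cube.

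To a vertex $t$, we associate the profile $\bx(t)$ whose $i$-th entry is $a_j$ when $t_{j-1} < i \leq t_j$. If $t$ and $t'$ are vertices of the same cell, the $i$-th entries of $\bx(t)$ and $\bx(t')$ can differ only if $i = \max\{t_j,t_j'\}$ for some $1 \leq j \leq N-1$. These profiles thus differ in at most $N-1$ entries.

For the profile $\bx(t)$, assumption \eqref{eq:Competitors} reads
\begin{equation*}
\sum_{j=1}^N \frac{t_j-t_{j-1}}{n} \Big( \dist \big( a_j,\scF(\bx(t)) \big) - \kappa \cdot g_Q(a_j) - \delta \Big) \leq 0.
\end{equation*}
We may therefore label $t$ by an index $j$ for which $t_j > t_{j-1}$ and the term in parentheses is nonpositive. Every vertex is labeled by one of its positive barycentric coordinates, so Sperner's lemma provides a cell carrying all $N$ labels. Its vertices give the required profiles.
\end{proof}

\begin{thm}[No resilience below the Doss constant]
\label{thm:Lower}
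Let $\cX$ be a metric space and $1 \leq \kappa < \Doss(\cX)$. Then there exist a finite set $\cS \subset \cX$ and some $\delta>0$ such that every aggregator which is $(\kappa,\delta)$-accurate on $\cS$ satisfies
\begin{equation*}
s_n(\scF \,|\, \cS) \geq \delta \qquad \text{for all } n \geq 1.
\end{equation*}
\end{thm}

\begin{proof}
Choose $Q$, $\cS = \{a_1,\ldots,a_N\}$ and $\eps$ for which \eqref{eq:Doss} has no solution. This forces $N \geq 2$, and we set $\delta := \eps/N$. Accuracy implies \eqref{eq:Competitors} for $\scF^{\bu_n}$. With the profiles of Proposition \ref{prop:Sperner}, the point $z := \scF^{\bu_n}(\bx^1)$ satisfies
\begin{equation*}
\dist(a_j,z) \leq \kappa \cdot g_Q(a_j) + \delta + (N-1) \cdot s_n(\scF \,|\, \cS)
\end{equation*}
for every $j$. It would solve \eqref{eq:Doss} if the influence were smaller than $\delta$.
\end{proof}

\subsection{Resilient aggregators at the threshold}

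We now prove the converse in Wasserstein spaces. A random approximate median can always be chosen so that its law depends continuously on the weights. Doss expectations turn this law into a single measure, and they can be glued together since balls are stable under mixtures.

\begin{thm}[Resilience at the Doss constant]
\label{thm:Upper}
Let $K$ be a compact metric space and $\kappa := \Doss(\cP_p(K))$. For every $\delta>0$, there is an aggregator which is $(\kappa,\delta)$-accurate on $\cP_p(K)$ and H\"older resilient with exponent $1/p$. If $K$ is a convex subset of $\R^d$, it can be taken Lipschitz resilient. The resilience constants depend on $K$, $p$ and $\delta$.
\end{thm}

\begin{proof}
Fix $\eta := \delta/11$ and a finite $\eta$-net $\{\rho_1,\ldots,\rho_N\}$ of $\cP_p(K)$. Assign to each measure, once and for all, a nearest point of the net. Given $\blambda$ and $\bnu$, let $\pi_j$ be the total weight of the inputs assigned to $\rho_j$. The vectors $\pi,\pi' \in \Delta^N$ of two profiles satisfy $\|\pi-\pi'\|_1 \leq 2 \, \CmD_{\blambda}(\bnu,\bnu')$, and our aggregator will depend on $\pi$ only.

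Set $c_k(\pi) := \sum_j \pi_j W_p(\rho_j,\rho_k)$, and let $Q^{\pi}$ give to $\rho_k$ a probability proportional to the positive part of $\min_l c_l(\pi) + \eta - c_k(\pi)$. The functions $g_j(\pi) := g_{Q^{\pi}}(\rho_j)$ are continuous on $\Delta^N$, and
\begin{equation}
\label{eq:SoftMin}
\sum_{j=1}^N \pi_j \, g_j(\pi) \leq \min_k c_k(\pi) + \eta \leq \inf_{\mu} \cJ^{\blambda}(\bnu,\mu) + 3\eta.
\end{equation}
Take a Lipschitz partition of unity $\theta = (\theta_1,\ldots,\theta_M)$ on $\Delta^N$ such that each $g_j$ oscillates by at most $\eta$ on each $\supp(\theta_l)$. Applying Definition \ref{dfn:Doss} at one point of $\supp(\theta_l)$, we find $\mu_l \in \cP_p(K)$ such that
\begin{equation*}
W_p(\rho_j,\mu_l) \leq \kappa \cdot g_j(\pi) + (\kappa+1) \eta \qquad \text{for all } j \text{ and all } \pi \in \supp(\theta_l).
\end{equation*}
By \eqref{eq:Mixture}, the mixture $\mu(\pi) := \sum_l \theta_l(\pi) \mu_l$ obeys the same bounds. Combining them with \eqref{eq:SoftMin} and $\kappa \leq 2$, we get
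\begin{equation*}
\cJ^{\blambda}(\bnu,\mu(\pi)) \leq \eta + \kappa \sum_{j=1}^N \pi_j \, g_j(\pi) + (\kappa+1)\eta \leq \kappa \cdot \inf_{\mu} \cJ^{\blambda}(\bnu,\mu) + 10\eta.
\end{equation*}
Since $W_p^p(\mu(\pi),\mu(\pi')) \leq \diam(K)^p \, \|\theta(\pi)-\theta(\pi')\|_1$, the first claim follows.

Suppose now that $K$ is convex. By concatenating geodesics, we obtain a Lipschitz curve $\omega : [0,1] \to \cP_p(K)$ which visits each $\mu_l$ at some time $t_l$. Choose $\beta \in (0,1)$ with $\beta^{1/p} \, \diam(K) \leq \eta$, and define
\begin{equation*}
\zeta_{\pi} := (1-\beta) \sum_{l=1}^M \theta_l(\pi) \, \delta_{t_l} + \beta \, \mathrm{Leb}_{[0,1]} \qquad \text{and} \qquad \tilde{\mu}(\pi) := \int_0^1 \omega(t) \dd\zeta_{\pi}(t).
\end{equation*}
Then $W_p(\tilde{\mu}(\pi),\mu(\pi)) \leq \eta$, so $\tilde{\mu}$ is $(\kappa,\delta)$-accurate. The distribution functions of $\zeta_{\pi}$ and $\zeta_{\pi'}$ differ by at most $\|\theta(\pi)-\theta(\pi')\|_1$, and they grow at rate at least $\beta$ on $[0,1]$. Their quantile functions thus differ by at most $\|\theta(\pi)-\theta(\pi')\|_1/\beta$, and \eqref{eq:Mixture} yields
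\begin{equation*}
W_p \big( \tilde{\mu}(\pi),\tilde{\mu}(\pi') \big) \leq \frac{\mathrm{Lip}(\omega)}{\beta} \cdot \|\theta(\pi)-\theta(\pi')\|_1.
\end{equation*}
This proves Lipschitz resilience.
\end{proof}

The next proposition bounds the threshold from above by means of an explicit mixture, in which the central atoms of $Q$ receive more weight.

\begin{prop}[An explicit approximate Doss expectation]
\label{prop:Mixture}
Let $p \in [1,2]$, let $K$ be a complete separable metric space, and let $Q = \sum_k q_k \delta_{\mu_k}$ be a finitely supported probability measure on $\cP_p(K)$ which is not a Dirac mass. Set $G_k := g_Q(\mu_k)$ and $\bar{\mu} := \sum_k w_k \mu_k$, where the probability vector $w$ is proportional to $(q_k G_k^{1-p})_k$. Then
\begin{equation*}
W_p(\nu,\bar{\mu}) \leq 2^{1-1/p} \cdot g_Q(\nu) \qquad \text{for all } \nu \in \cP_p(K).
\end{equation*}
Hence $\Doss(\cP_p(K)) \leq 2^{1-1/p}$, and equality holds when $K$ is finite with at least two points.
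\end{prop}

\begin{proof}
Write $g := g_Q(\nu) > 0$ and $a_k := W_p(\nu,\mu_k)$. Averaging the triangle inequality gives $|a_k - G_k| \leq g$. We claim that
\begin{equation}
\label{eq:Scalar}
a^p \leq 2^{p-1} \big( g^p + G^{p-1}(a-g) \big) \qquad \text{whenever } a \geq 0, \; G>0 \text{ and } |a-G| \leq g.
\end{equation}
By homogeneity, we may assume that $g=1$. If $a \geq 1$, the claim follows from $a^p \leq 2^{p-1}(1+(a-1)^p)$ and $a-1 \leq G$. If $a \leq 1$, we use $G \leq 1+a$, Bernoulli's inequality and the weighted arithmetic-geometric mean inequality to obtain
\begin{equation*}
G^{p-1}(1-a) \leq \big( 1+(p-1)a \big)(1-a) = 1 - (2-p)a - (p-1)a^2 \leq 1-a^p,
\end{equation*}
which again implies \eqref{eq:Scalar}. By the choice of $w$, one has $\sum_k w_k G_k^{p-1}(a_k-g) = 0$. Therefore \eqref{eq:Mixture} and \eqref{eq:Scalar} give $W_p^p(\nu,\bar{\mu}) \leq \sum_k w_k a_k^p \leq 2^{p-1} g^p$. The bound on the Doss constant follows, the case of a Dirac mass $Q$ being trivial.

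If $K$ is finite, let $x \neq x'$ be a closest pair and let $h$ be their distance. Every $y \in K$ satisfies $\dist(x,y)^p + \dist(x',y)^p \geq h^p$, so every measure is at distance at least $2^{-1/p}h$ from $\delta_x$ or from $\delta_{x'}$. When $Q$ is uniform on these two measures, $g_Q$ equals $h/2$ at both, whence the equality.
\end{proof}

In particular, for $W_2$-medians of histograms on a fixed finite grid, with outputs on the same grid, the threshold is exactly $\sqrt{2}$.

\section{Wasserstein medians over Euclidean spaces}

In this section, we show that the obstruction persists when mass can be placed anywhere in $\R^d$. We then apply it to quadratically regularized medians, and finally consider resilience with dimension-free constants.

\subsection{Bounds on the Doss constant}

Our lower bounds come from the rotations of a regular polygon, which form a short loop in Wasserstein space. We identify $\R^2$ with $\mathbb{C}$ and fix an integer $m \geq 2$. Let $P_{\theta}$ be the uniform probability measure on the $m$ points $e^{\mathrm{i}(\theta+2\pi l/m)}$, and let $|\theta|_m \in [0,\pi/m]$ be the distance from $\theta$ to $(2\pi/m)\Z$. Then for every $y = |y| e^{\mathrm{i}\varphi}$,
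\begin{equation}
\label{eq:Polygons}
W_p(P_{\theta},P_{\theta'}) \leq |\theta-\theta'|_m \qquad \text{and} \qquad \dist \big( y,\supp(P_{\theta}) \big) \geq c_m |\theta-\varphi|_m,
\end{equation}
where $c_m := \frac{m}{\pi}\sin\frac{\pi}{m}$. The first bound is given by a rotation. For the second, the vertex closest to $y$ makes an angle $|\theta-\varphi|_m$ with $e^{\mathrm{i}\varphi}$. Its distance to the line $\R e^{\mathrm{i}\varphi}$ is the sine of this angle, and the sine is concave on $[0,\pi/m]$.

\begin{lem}[Three interlaced polygons]
\label{lem:Triple}
Let $p>1$ and $1 \leq \kappa < (3/2)^{1-1/p}$. There exist finitely supported probability measures $\rho_1,\rho_2,\rho_3$ on the unit circle, and numbers $\ell>0$ and $R > \frac{2}{3}\kappa\ell$, such that
\begin{equation}
\label{eq:Triple}
W_p(\rho_j,\rho_k) \leq \ell \qquad \text{and} \qquad \frac{1}{3}\sum_{j=1}^3 \dist \big( y,\supp(\rho_j) \big)^p \geq R^p \quad \text{for all } y \in \R^2.
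\end{equation}
\end{lem}

\begin{proof}
Take $\ell := 2\pi/(3m)$ and $\rho_j := P_{j\ell}$. For each $\varphi$, the three numbers $|j\ell-\varphi|_m$ are, in some order, $\ell t$, $\ell(1-t)$ and $\ell(1+t)$ with $t \in [0,1/2]$. Since $(1-t)^p+(1+t)^p \geq 2$, it follows from \eqref{eq:Polygons} that \eqref{eq:Triple} holds with $R := c_m (2/3)^{1/p} \ell$. As $c_m \to 1$, we have $R > \frac{2}{3}\kappa\ell$ for $m$ large.
\end{proof}

\begin{thm}[The threshold over Euclidean spaces]
\label{thm:Bounds}
Let $\kappa_{p,d} := \Doss(\cP_p(\R^d))$. The following hold.
\begin{enumerate}
\item[$(a)$] One has $\Doss(\cP_p(K)) = \kappa_{p,d}$ for every convex body $K \subset \R^d$.
\item[$(b)$] If $p=1$ or $d=1$, then $\kappa_{p,d} = 1$.
\item[$(c)$] If $p>1$ and $d \geq 2$, then
\begin{equation*}
\max \Big\{ (3/2)^{1-1/p} \, , \, 2(p+1)^{-1/p} \Big\} \leq \kappa_{p,d} \leq
\begin{cases}
2^{1-1/p} & \text{if } p \leq 2, \\
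2 & \text{if } p>2.
\end{cases}
\end{equation*}
\item[$(d)$] One has $\sup_d \kappa_{2,d} < \sqrt{2}$.
\end{enumerate}
\end{thm}

\begin{proof}
For $(a)$, the projection onto $K$ induces a $1$-Lipschitz retraction of $\cP_p(\R^d)$ onto $\cP_p(K)$, so $\Doss(\cP_p(K)) \leq \kappa_{p,d}$. Conversely, finitely many measures can be approximated by compactly supported ones, and then sent into $\cP_p(K)$ by a homothety, which multiplies all distances by the same factor.

For $(b)$, the mixture $\int \mu \dd Q(\mu)$ is a Doss expectation when $p=1$ by \eqref{eq:Mixture}. When $d=1$, quantile functions identify $\cP_p(\R)$ isometrically with a convex subset of $L^p(0,1)$, and their average is a Doss expectation.

The upper bounds in $(c)$ have already been proved. For the lower bounds, we view $\R^2$ as a coordinate plane of $\R^d$. By orthogonal projection, the second inequality in \eqref{eq:Triple} holds for all $y \in \R^d$, so \eqref{eq:Test} gives
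\begin{equation}
\label{eq:Radius}
\max_{j} W_p(\rho_j,\mu) \geq R \qquad \text{for all } \mu \in \cP_p(\R^d).
\end{equation}
If $Q$ is uniform on $\{\rho_1,\rho_2,\rho_3\}$, then $g_Q(\rho_j) \leq \frac{2}{3}\ell$. Thus $\kappa_{p,d} \geq 3R/(2\ell)$, and Lemma \ref{lem:Triple} yields the first lower bound. For the second, take $N$ equally spaced angles $\theta_j$ in $[0,2\pi/m)$, with $Q$ uniform on the measures $P_{\theta_j}$. As $N \to +\infty$, the averages over $j$ of $|\theta_j-\varphi|_m^p$ and of $|\theta_j-\varphi|_m$ converge, uniformly in $\varphi$, to $(\pi/m)^p/(p+1)$ and $\pi/(2m)$. The same argument gives $\kappa_{p,d} \geq 2c_m(p+1)^{-1/p}$, and we let $m \to +\infty$.

To prove $(d)$, we show that Proposition \ref{prop:Mixture} is nearly an equality only close to two measures, and then add a little of their midpoint to $\bar{\mu}$. We keep the notation of its proof with $p=2$, and write $\|\cdot\|$ for the $L^2(w)$-norm. After a dilation, we may assume that $\sum_k q_k/G_k = 1$, so that $\sum_k w_k G_k = 1$. For every $\nu$, the relation $\sum_k w_k G_k(a_k-g) = 0$ gives
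\begin{equation}
\label{eq:Deficit}
2g^2 - \|a\|^2 = \sum_k w_k \big( g^2 - (a_k-G_k)^2 \big) + \|G-g\|^2,
\end{equation}
in which all the terms on the right are nonnegative. Moreover $2g \geq \sum_k q_k G_k \geq 1$, by the bounds $G_k \leq a_k + g$ and Jensen's inequality.

Fix a small $\eps>0$, and call $\nu$ \emph{tight} if $\|a\|^2 \geq (2-\eps^2)g^2$. The constants in $O(\eps)$ below are absolute. If $\nu$ is tight, \eqref{eq:Deficit} shows that $\|G-g\| \leq \eps g$, whence $g = 1+O(\eps)$. Since $(g-|a_k-G_k|)^2 \leq g^2-(a_k-G_k)^2$, it also shows that $\| \, |a-1|-1 \, \| = O(\eps)$. In other words, $a$ is $O(\eps)$-close to the vector equal to $0$ on $A_{\nu} := \{k \,|\, a_k \leq 1\}$ and to $2$ elsewhere. As $\|a\|^2 = 2+O(\eps)$, we deduce that
\begin{equation*}
w(A_{\nu}) = \tfrac{1}{2} + O(\eps) \qquad \text{and} \qquad \sum_k w_k a_k = 1+O(\eps).
\end{equation*}
Two tight measures satisfy $W_2(\nu,\nu') \leq a_k + a_k'$ for all $k$. Averaging over $k$ gives $W_2(\nu,\nu') \leq 2+O(\eps)$, and averaging over $A_{\nu} \cap A_{\nu'}$ gives $W_2(\nu,\nu') = O(\eps)$ if this set has $w$-measure at least $1/10$. By inclusion-exclusion, the latter happens for some pair among any three tight measures.

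If no measure is tight, then $\bar{\mu}$ already achieves the ratio $\sqrt{2-\eps^2}$. Otherwise, the tight measures are covered by two balls of radius $O(\eps)$ with tight centers, and we let $\bar{\nu}$ be a geodesic midpoint of these centers. For $\eps$ small enough, we have $W_2^2(\nu,\bar{\nu}) \leq \frac{3}{2} g_Q(\nu)^2$ for every tight $\nu$, as well as $g_Q(\bar{\nu}) \leq 3$. Every measure $\nu$ then satisfies $W_2(\nu,\bar{\nu}) \leq g_Q(\nu) + 3 \leq 7 g_Q(\nu)$. With $\beta := \eps^2/100$, inequality \eqref{eq:Mixture} yields
\begin{equation*}
W_2^2 \big( \nu , (1-\beta)\bar{\mu} + \beta\bar{\nu} \big) \leq \max \Big\{ 2-\tfrac{\beta}{2} \, , \, 2-\eps^2+49\beta \Big\} \cdot g_Q(\nu)^2
\end{equation*}
for all $\nu$. Hence $\kappa_{2,d}^2 \leq 2-\beta/2$ for every $d$.
\end{proof}

The next example shows that the phenomenon is not due to atoms or multimodality.

\begin{ex}[Three Gaussian inputs]
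\label{ex:Gaussian}
Let $e_1,e_2,e_3$ be unit vectors of $\R^d$ with sum zero, where $d \geq 2$, and let $\rho_j$ be the standard Gaussian measure on the line $\R e_j$. Then $W_2(\rho_j,\rho_k) \leq |e_j+e_k| = 1$ for $j \neq k$. Given $\mu \in \cP_2(\R^d)$, glue optimal plans to obtain random vectors $\xi_j e_j \sim \rho_j$, each optimally coupled with $Y \sim \mu$. Since $\E[(\xi_1+\xi_2+\xi_3)^2] \geq 0$, one has $\sum_{j<k} \E[\xi_j\xi_k] \geq -3/2$, so that
\begin{equation*}
\frac{1}{3}\sum_{j=1}^3 W_2^2(\rho_j,\mu) \geq 1 - \E \bigg[ \Big| \frac{1}{3}\sum_{j=1}^3 \xi_j e_j \Big|^2 \bigg] = 1 - \frac{1}{9}\Big( 3 - \sum_{j<k} \E[\xi_j\xi_k] \Big) \geq \frac{1}{2}.
\end{equation*}
Thus \eqref{eq:Radius} holds with $R = 1/\sqrt{2}$, while the mutual distances are at most $\ell = 1$. A convolution with a small isotropic Gaussian changes these bounds arbitrarily little. For $1 \leq \kappa < 3/(2\sqrt{2})$, the set $\cS$ of Theorem \ref{thm:Lower} can therefore consist of three nondegenerate centered Gaussians.
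\end{ex}

\subsection{Quadratically regularized \texorpdfstring{$W_p$}{Wp}-medians}
\label{subsection:QrWm}

An anchored aggregator is only expected to be accurate close to its anchor. We now place the obstruction there, at a scale comparable to the distance to the anchor, and show that the resulting jump is visible in the weakest Wasserstein metric.

\begin{thm}[Three inputs near any anchor]
\label{thm:Anchor}
Let $p>1$ and $1 \leq \kappa < (3/2)^{1-1/p}$. There is a constant $c>0$, depending only on $p$ and $\kappa$, with the following property. For all $d \geq 2$, $\nu_0 \in \cP_p(\R^d)$ and $r>0$, there is a set $\cS = \{\sigma_1,\sigma_2,\sigma_3\}$ with $W_{\infty}(\nu_0,\sigma_j) \leq r$ such that, for every $n \geq 1$ and every map $\scF : \cS^n \to \cP_p(\R^d)$ satisfying
\begin{equation}
\label{eq:BestOfThree}
\cJ^{\bu_n}(\bnu,\scF(\bnu)) \leq \kappa \cdot \min_{j} \cJ^{\bu_n}(\bnu,\sigma_j) + cr \qquad \text{for all } \bnu \in \cS^n,
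\end{equation}
there exist $\bnu,\bnu' \in \cS^n$ which differ in one entry and for which $W_1(\scF(\bnu),\scF(\bnu')) \geq cr$.
\end{thm}

\begin{proof}
Let $\rho_j$, $\ell$ and $R$ be given by Lemma \ref{lem:Triple}. Choose $b>0$ such that $\gamma := R^p - (\frac{2}{3}\kappa\ell+b)^p > 0$, and set
\begin{equation*}
c := \min \Big\{ \frac{b}{4} \, , \, \frac{\gamma}{8p \, 3^{p-1}} \Big\} \qquad \text{and} \qquad h := \frac{r}{4}.
\end{equation*}
Let $X \sim \nu_0$, and let $\hat{X}$ be obtained by rounding its first two coordinates to a nearest multiple of $4h$. We define $\sigma_j$ as the law of $\hat{X} + h(Y_j,0)$, where $Y_j \sim \rho_j$ is independent of $X$. Then $W_{\infty}(\nu_0,\sigma_j) \leq (2\sqrt{2}+1)h \leq r$ and $W_p(\sigma_j,\sigma_k) \leq h\ell$.

Let $\tau : \R \to [-1,1]$ be the $4$-periodic and $1$-Lipschitz function equal to the identity on $[-1,1]$, and put
\begin{equation*}
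f_j(x) := \dist \Big( \big( \tau(x_1/h),\tau(x_2/h) \big) \, , \, \supp(\rho_j) \Big).
\end{equation*}
Each $f_j$ is $1/h$-Lipschitz, is bounded by $3$, and vanishes on $\supp(\sigma_j)$. Moreover, $\frac{1}{3}\sum_j f_j^p \geq R^p$ by \eqref{eq:Triple}.

We apply Proposition \ref{prop:Sperner} with $Q$ uniform on $\cS$ and $\delta := bh \geq cr$. It provides three profiles, pairwise differing in at most two entries, whose aggregates $\mu_j$ satisfy $W_p(\sigma_j,\mu_j) \leq h(\frac{2}{3}\kappa\ell+b)$. By \eqref{eq:Test}, we have $\int f_j^p \dd\mu_j \leq R^p-\gamma$ for every $j$. On the other hand, $\int f_j^p \dd\mu_1 \geq R^p$ for at least one $j$. For this index,
\begin{equation*}
\gamma \leq \int f_j^p \dd(\mu_1-\mu_j) \leq \frac{p \, 3^{p-1}}{h} \cdot W_1(\mu_1,\mu_j),
\end{equation*}
so $W_1(\mu_1,\mu_j) \geq 2cr$. We pass from one profile to the other by changing at most two entries, one at a time, and one of these changes moves the aggregate by at least $cr$.
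\end{proof}

\begin{cor}[Regularized $W_p$-medians are not resilient]
\label{cor:QrWm}
For every $p \in (1,+\infty)$, there exists $c_p>0$ such that the following holds for all $d \geq 2$, $\nu_0 \in \cP_{\max\{p,2\}}(\R^d)$, $L>0$ and $n \geq 1$. For any selection $\scF(\bnu) \in \QrWm_{p,L}^{\bu_n}(\bnu \,|\, \nu_0)$, there are two profiles which differ in one entry and satisfy
\begin{equation*}
W_1 \big( \scF(\bnu),\scF(\bnu') \big) \geq c_p L.
\end{equation*}
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:Anchor} with $\kappa=1$ and $r := cL$. Using $\sigma_j$ as a competitor in \eqref{eq:QrWm} gives $\cJ^{\bu_n}(\bnu,\scF(\bnu)) \leq \cJ^{\bu_n}(\bnu,\sigma_j) + r^2/L$. Since $r^2/L = cr$, condition \eqref{eq:BestOfThree} holds, and we may take $c_p := c^2$.
\end{proof}

\begin{rem}[On the sharpness of Corollary \ref{cor:QrWm}]
Suppose that $p \leq 2$. Using $\nu_0$ as a competitor shows that every regularized median lies within $W_2$-distance $L$ of the anchor. In the worst case, a single input thus has the same effect as all the inputs together, up to a constant. The restrictions on $p$ and $d$ are also needed. The case $p=1$ is \cite[Theorem 4.8]{BTZ26}. For $d=1$, the problem is strongly convex in terms of quantile functions, so \cite[Theorem 3.11]{BTZ26} applies. Hence, for $p \in [1,2]$ and the anchors of \cite[Theorem 4.8]{BTZ26}, the regularized $W_p$-median is H\"older resilient if and only if $p=1$ or $d=1$.
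\end{rem}

\subsection{Dimension-free resilience for \texorpdfstring{$W_2$}{W2}-medians}
\label{subsection:Free}

The constants of Theorem \ref{thm:Upper} come from a compactness argument, while that of $\QrLWm$ depends on nothing but $L$. In this section, we determine the threshold under this stronger requirement. We denote by $B(\nu_0,L)$ the closed ball of radius $L$ around $\nu_0$ in $\cP_2(\R^d)$.

\begin{thm}[The dimension-free threshold]
\label{thm:Free}
The following hold for $p=2$.
\begin{enumerate}
\item[$(a)$] For every $\delta \in (0,1)$, there exists $C_{\delta}>0$ such that for all $d \geq 1$, $\nu_0 \in \cP_2(\R^d)$ and $L>0$, some aggregator on $\cP_2(\R^d)$ is $(\sqrt{2},\delta L)$-accurate on $B(\nu_0,L)$ and H\"older resilient with exponent $1/2$ and constant $C_{\delta}L$.
\item[$(b)$] For every $\kappa \in [1,\sqrt{2})$, there exists $c>0$ with the following property. For all $n \geq 2$ and $L>0$, there are a dimension $d$ and an anchor $\nu_0 \in \cP_2^{\mathrm{ac}}(\R^d)$ such that every aggregator which is $(\kappa,cL)$-accurate on $B(\nu_0,L)$ satisfies $s_n(\scF \,|\, B(\nu_0,L)) \geq cL$.
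\end{enumerate}
\end{thm}

The proof of $(a)$ relies on the following lemma. When $Q$ is a Dirac mass, it is the inequality of Lang, Schroeder and Sturm for nonnegatively curved spaces \cite{LS97,Stu99}. The general case would be immediate if Doss expectations existed, and the lemma says that it holds although they do not.

\begin{lem}[A variance inequality for averaged distances]
\label{lem:LSS}
For all $\bnu \in \cP_2(\R^d)^n$, $w \in \Delta^n$ and every finitely supported probability measure $Q$ on $\cP_2(\R^d)$, it holds that
\begin{equation}
\label{eq:LSS}
\frac{1}{2}\sum_{i,j=1}^n w_i w_j \, W_2^2(\nu_i,\nu_j) \leq \sum_{i=1}^n w_i \, g_Q(\nu_i)^2.
\end{equation}
\end{lem}

\begin{proof}
Recall that points $\xi_i$ of a Euclidean space satisfy
\begin{equation}
\label{eq:Variance}
\frac{1}{2}\sum_{i,j} w_i w_j |\xi_i-\xi_j|^2 = \min_{z} \sum_i w_i |\xi_i-z|^2,
\end{equation}
and that the minimum is attained in their convex hull. If $Q = \delta_{\mu}$, we obtain \eqref{eq:LSS} by applying this to random vectors $X_i \sim \nu_i$, each optimally coupled with the same $Y \sim \mu$.

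For a general $Q$, it suffices to consider a vector $w$ maximizing the left-hand side of \eqref{eq:LSS} minus its right-hand side. We discard the indices with $w_i=0$. The second-order optimality condition then reads
\begin{equation*}
\sum_{i,j} t_i t_j \, W_2^2(\nu_i,\nu_j) \leq 0 \qquad \text{whenever } \sum_i t_i = 0.
\end{equation*}
By Schoenberg's criterion \cite{Sch35}, this means that there are points $\xi_i$ in a Euclidean space with $|\xi_i-\xi_j| = W_2(\nu_i,\nu_j)$. Fix $\mu \in \supp(Q)$. By \eqref{eq:Variance} and the case of a Dirac mass, we have
\begin{equation*}
\min_{z \in \mathrm{conv}(\xi)} \sum_i v_i \big( |\xi_i-z|^2 - W_2^2(\nu_i,\mu) \big) \leq 0
\end{equation*}
for every probability vector $v$. The minimax theorem provides a point $z_{\mu}$ such that $|\xi_i-z_{\mu}| \leq W_2(\nu_i,\mu)$ for all $i$. The average $\bar{z} := \int z_{\mu} \dd Q(\mu)$ satisfies $|\xi_i-\bar{z}| \leq g_Q(\nu_i)$, and we conclude by using it as a competitor in \eqref{eq:Variance}.
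\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Free}-$(a)$]
The idea is to regularize the vector of distances from the inputs to a median, rather than the median itself. By scaling, we may take $L=1$. We discard the inputs of weight zero, and replace those outside $B(\nu_0,1)$ by $\nu_0$, which does not increase $\CmD_{\blambda}$. Set $\eta := \delta/16$, and let $C$ denote constants depending only on $\eta$.

Let $\cG(\bnu) \subset [0,3]^n$ be the closed convex hull of the vectors $(W_2(\nu_i,\mu))_i$ for $\mu \in B(\nu_0,2)$. Define
\begin{equation}
\label{eq:RegDistances}
g := \argmin_{f \in \cG(\bnu)} \sum_{i=1}^n \lambda_i (f_i + \eta f_i^2), \qquad Z := \sum_{i=1}^n \frac{\lambda_i}{g_i+\eta}, \qquad v_i := \frac{1}{Z(g_i+\eta)},
\end{equation}
and $w_i := \lambda_i v_i$. These are the weights of Weiszfeld's algorithm, computed from $g+\eta$. Note that $w \in \Delta^n$ and $v_i \in [\eta/4,4/\eta]$. For each $\nu \in B(\nu_0,1)$, fix a constant-speed geodesic $\omega_{\nu} : [0,1] \to \cP_2(\R^d)$ from $\nu_0$ to $\nu$. The aggregator is
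\begin{equation*}
\scF^{\blambda}(\bnu) := \sum_{i=1}^n w_i \bigg( (1-\eta^2) \, \nu_i + \eta^2 \int_0^1 \omega_{\nu_i}(t) \dd t \bigg).
\end{equation*}

We first check accuracy. Let $J^{\star} := \inf_{\mu} \cJ^{\blambda}(\bnu,\mu)$. A measure whose cost does not exceed that of $\nu_0$ lies in $B(\nu_0,2)$, so \eqref{eq:RegDistances} gives $A := \sum_i \lambda_i(g_i+\eta) \leq J^{\star}+10\eta$. By continuity, Lemma \ref{lem:LSS} holds with $g_i$ in place of $g_Q(\nu_i)$. For $\bar{\mu} := \sum_j w_j\nu_j$, the Cauchy-Schwarz inequality and \eqref{eq:Mixture} then yield
\begin{equation*}
\cJ^{\blambda}(\bnu,\bar{\mu})^2 \leq A \sum_i \frac{\lambda_i}{g_i+\eta} W_2^2(\nu_i,\bar{\mu}) \leq AZ \sum_{i,j} w_i w_j \, W_2^2(\nu_i,\nu_j) \leq 2AZ \sum_i w_i (g_i+\eta)^2 = 2A^2.
\end{equation*}
Since $W_2(\scF^{\blambda}(\bnu),\bar{\mu}) \leq \eta$, the cost of $\scF^{\blambda}(\bnu)$ is at most $\sqrt{2} J^{\star} + 16\eta$.

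Consider now two profiles $\bnu,\bnu'$ which differ on a set of indices $I$ of total weight $\eps$. The compact sets $\cG(\bnu)$ and $\cG(\bnu')$ have the same projection onto the coordinates outside $I$. We compare $g$ with an element of $\cG(\bnu)$ which agrees with $g'$ outside $I$, and conversely, and add the two strong convexity inequalities. The values of the objective outside $I$ cancel. As $0 \leq f_i+\eta f_i^2 \leq 12$, we are left with
\begin{equation*}
2\eta \sum_{i \notin I} \lambda_i (g_i-g_i')^2 \leq 24\eps.
\end{equation*}
It follows that $\sum_i \lambda_i(g_i-g_i')^2 \leq C\eps$, and then from \eqref{eq:RegDistances} that $\sum_i \lambda_i(v_i-v_i')^2 \leq C\eps$.

To couple the two aggregates, we set $\chi(u) := \min\{1,(1-u)/\eta^2\}$ for $u \in [0,1]$ and write
\begin{equation*}
\scF^{\blambda}(\bnu) = \sum_{i=1}^n \lambda_i \int_0^{v_i} \omega_{\nu_i}\big( \chi(s/v_i) \big) \dd s.
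\end{equation*}
For $i \notin I$ and $s \leq \min\{v_i,v_i'\}$, we match the two components with index $(i,s)$. They lie on the same geodesic, at distance at most $C|v_i-v_i'|$ from each other. The unmatched parts of the two aggregates have the same mass, and we transport one onto the other through the corresponding multiple of $\nu_0$. An unmatched component with $i \notin I$ has $s$ between $v_i$ and $v_i'$, so it is within distance $C|v_i-v_i'|$ of $\nu_0$. Those with $i \in I$ have total mass at most $C\eps$, and are within distance $1$ of $\nu_0$. Altogether,
\begin{equation*}
W_2^2 \big( \scF^{\blambda}(\bnu),\scF^{\blambda}(\bnu') \big) \leq C \sum_{i=1}^n \lambda_i (v_i-v_i')^2 + C\eps \leq C\eps. \qedhere
\end{equation*}
\end{proof}

For the matching lower bound, we use the resampling argument by which stable algorithms are shown to generalize \cite{BE02}. The inputs encode a graph, in the spirit of \cite{ANN18}, by means of cosets of its binary cycle space, a device borrowed from metric embedding theory \cite{KN06,AGS12}.

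\begin{proof}[Proof of Theorem \ref{thm:Free}-$(b)$]
Choose $\eta \in (0,1)$ and $c>0$ such that $\sqrt{2}(1-\eta)^2 = \kappa+4c$, and an integer $N \geq (1+2n/\eta^2)/\eta$. By scaling, we may take $L=2$. Consider the connected bipartite graph which joins each $v \in V := \{1,\ldots,N\}$ to the $n$-element subsets of $V$ containing it. Let $E$ be its set of edges and $d := |E|$. We identify $z \in \{0,1\}^E \subset \R^d$ with a set of edges, and denote by $\partial z$ its set of vertices of odd degree. For each vertex $u$, let $\sigma_u$ be the uniform probability measure on
\begin{equation*}
A_u := \big\{ z \in \{0,1\}^E \;\big|\; \partial z = \{u\} \triangle \{1\} \big\}.
\end{equation*}
Flipping the coordinates along a path from $u$ to $u'$ maps $A_u$ bijectively onto $A_{u'}$. Hence $W_2(\sigma_u,\sigma_{u'}) \leq 1$ for adjacent vertices, and $W_2(\sigma_1,\sigma_v) \leq \sqrt{2}$ for $v \in V$. We take as anchor any absolutely continuous measure within distance $1/2$ of $\sigma_1$, so that $\sigma_v \in B(\nu_0,2)$ for all $v \in V$. Any $n$ elements of $V$ have a common neighbor, so the optimal cost of each profile $(\sigma_{v_1},\ldots,\sigma_{v_n})$ is at most $1$.

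We claim that for each $y \in \R^d$, at most $\eta N$ elements $v \in V$ satisfy $\dist(y,A_v) < \sqrt{2}(1-\eta)$. Suppose that $v_0$ is one of them, and pick $z^0 \in A_{v_0}$ with $|y-z^0|^2 < 2$. At most $2/\eta^2$ edges $e$ satisfy $|y_e-z^0_e| > \eta$, and the subsets at which these edges end cover at most $2n/\eta^2$ elements of $V$. Let $v \neq v_0$ be uncovered, and let $z \in A_v$. Then $z \triangle z^0$ contains a path from $v$ to $v_0$, whose first two edges end at a subset containing $v$. Both of them satisfy $|y_e-z_e| \geq 1-\eta$, so $|y-z| \geq \sqrt{2}(1-\eta)$, which proves the claim.

Consequently, $\E[W_2(\sigma_v,\mu)] \geq \sqrt{2}(1-\eta)^2$ for every fixed measure $\mu$ when $v$ is uniform in $V$. Draw $v_1,\ldots,v_n$ independently and uniformly. Replacing the $i$-th input by $\sigma_1$ makes the aggregate independent of $v_i$, and moves it by at most $s_n := s_n(\scF \,|\, B(\nu_0,2))$. The expected cost of the aggregate is thus at least $\kappa+4c-s_n$. By accuracy it is at most $\kappa+2c$, whence $s_n \geq 2c = cL$.
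\end{proof}

\section{Limits of majorization-minimization for \texorpdfstring{$W_2$}{W2}-medians}
\label{section:MM}

In this section, we apply the same obstruction to the scheme of \cite[Section 5]{BTZ26}. Given $\bnu \in \cP_2^{\mathrm{ac}}(\R^d)^n$, $\blambda \in \Delta^n$, $\mu_0 \in \cP_2^{\mathrm{ac}}(\R^d)$ and $L>0$, its iterates $\mu_{k+1} := \QrLWm_{2L}^{\blambda}(\bnu \,|\, \mu_k)$ are defined by
\begin{equation}
\label{eq:MM}
\mu_{k+1} = \bar{T}_{\sharp}\mu_k, \qquad \bar{T} := \argmin_{T \in L^2(\mu_k)} \frac{1}{2L} \|T-T_0\|_{L^2(\mu_k)}^2 + \sum_{i=1}^n \lambda_i \|T-T_i\|_{L^2(\mu_k)},
\end{equation}
where $T_0 := \Id$ and $T_i$ is the optimal transport map from $\mu_k$ to $\nu_i$. By \cite[Theorem 4.13]{BTZ26}, the map $\bar{T}$ is a convex combination of $T_0,\ldots,T_n$, and $\mu_{k+1}$ is absolutely continuous. Using $T_0$ as a competitor shows that $\cJ^{\blambda}(\bnu,\mu_k)$ is nonincreasing in $k$.

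\begin{thm}[No initialization works for all weights]
\label{thm:MM}
Let $d \geq 2$ and $1 \leq \kappa < \sqrt{3/2}$. There exist three inputs $\bnu \in \cP_2^{\mathrm{ac}}(\R^d)^3$, with smooth positive densities and finite moments of all orders, such that for every $\mu_0 \in \cP_2^{\mathrm{ac}}(\R^d)$ and $L>0$, the iterates \eqref{eq:MM} satisfy
\begin{equation*}
\inf_{k \geq 0} \cJ^{\blambda}(\bnu,\mu_k) > \kappa \cdot \inf_{\mu \in \cP_2(\R^d)} \cJ^{\blambda}(\bnu,\mu)
\end{equation*}
for some $\blambda \in \Delta^3$. If $\kappa < 3/(2\sqrt{2})$, the inputs can be taken to be nondegenerate centered Gaussians.
\end{thm}

\begin{proof}
Convolve the measures of Lemma \ref{lem:Triple}, or those of Example \ref{ex:Gaussian}, with a small isotropic Gaussian. In view of \eqref{eq:Radius}, we obtain inputs and numbers $R > \frac{2}{3}\kappa\ell$ such that $W_2(\nu_i,\nu_j) \leq \ell$ and $\max_j W_2(\nu_j,\mu) \geq R$ for every $\mu$. For all weights, the heaviest input has cost at most $\frac{2}{3}\ell$. It thus suffices to find $\blambda$ for which every iterate has cost at least $R$.

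We first show that one step of the scheme is continuous on $\Delta^3 \times \cP_2^{\mathrm{ac}}(\R^d)$, by an argument close to that of \cite[Corollary 5.4]{BTZ26}. Let $(\blambda^m,\rho^m) \to (\blambda,\rho)$, and let $\gamma^m$ and $\gamma$ be the laws of $(T_0,\ldots,T_3)$ associated with $\rho^m$ and $\rho$. The sequence $(\gamma^m)$ is relatively compact for $W_2$, since its marginals converge. By stability of optimal plans and Brenier's theorem, its only cluster point is $\gamma$. The update of $\rho^m$ is the image of $\gamma^m$ under $x \mapsto \sum_{i=0}^3 \theta_i^m x_i$, where $\theta^m \in \Delta^4$ minimizes a function that depends continuously on $\theta$, on $\blambda^m$ and on the second moments of $\gamma^m$. Every cluster point of $(\theta^m)$ therefore solves the limit problem, and all such solutions give the same map $\bar{T}$ by strict convexity. The updates thus converge. By induction, $\blambda \mapsto \mu_k(\blambda)$ is continuous for each $k$.

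It follows that the sets
\begin{equation*}
\Lambda_k := \big\{ \blambda \in \Delta^3 \;\big|\; \cJ^{\blambda}(\bnu,\mu_k(\blambda)) \geq R \big\}
\end{equation*}
are compact, and they are nested because the cost is nonincreasing. If $\Lambda_k$ were empty, the cost of $\mu_k(\blambda)$ would be bounded on $\Delta^3$ by some $R'<R$. Each $\blambda$ would then belong to one of the closed sets $C_j := \{\blambda \,|\, W_2(\nu_j,\mu_k(\blambda)) \leq R'\}$ with $\lambda_j>0$. By the Knaster-Kuratowski-Mazurkiewicz lemma, these three sets would have a common point, which contradicts the definition of $R$. Hence all the $\Lambda_k$ are nonempty, and so is their intersection.
\end{proof}

\begin{rem}[Concerning the scope of Theorem \ref{thm:MM}]
We do not claim that the weights provided by the theorem form a set of positive measure. By continuity, however, for each number of iterations there is a nonempty relatively open set of weights on which the ratio still exceeds $\kappa$. The conclusion of \cite[Theorem 5.2]{BTZ26} can thus be upgraded neither to global optimality for all weights, nor to a rate of convergence to the optimal cost that is uniform over almost all weights.
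\end{rem}

\begin{rem}[On the value of the threshold]
Theorems \ref{thm:Lower} and \ref{thm:Upper} match exactly, but for $p=2$ and $d \geq 2$ our estimates only place their common threshold in $[\sqrt{3/2},\sqrt{2})$. We know of no configuration that does better than three interlaced polygons, and leave open whether $\kappa_{2,d} = \sqrt{3/2}$.
\end{rem}

\end{document}
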